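\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,enumerate}

\begin{document}

\title{Discrete Many Player All-Pay Auction with Complete Information and Separated Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Discrete Many Player All-Pay Auction}
\institute{}
\maketitle

\begin{abstract}
Dziubi\'nski and Jahn found all Nash equilibria of the two player all-pay auction with integer bids
and complete information. We find all equilibria for any number $n$ of players with valuations
$v_1\ge\dots\ge v_n$, provided that $v_3$ is separated from $v_2$. This covers all integer valuations
with $v_3<v_2$ and all real valuations with $v_3\le v_2-2$. Only two players then make positive bids,
but the others still matter: for every $n\ge3$ there is an open set of valuations with exactly three
equilibrium payoff vectors, on which equilibria are not interchangeable. For arbitrary valuations we
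prove that equilibrium payoffs are within one bid unit of those in the continuous auction and that,
if $v_2\ge n2^{n+1}$, players with valuation at most $v_2-2$ always bid zero. The last statement
requires a threshold exponential in $n$.
\end{abstract}

\section{Introduction}

In an all-pay auction every participant pays her bid and the highest bidder receives the prize. It is
a standard model of lobbying, research races and other contests, many of which have more than two
contestants. For continuous bids, Hillman and Riley~\cite{HR} and Baye, Kovenock and de
Vries~\cite{BKV} described the equilibria for any number of players. In particular, if the third
highest valuation is below the second highest, the equilibrium is unique and only the two strongest
players compete.

For integer bids, the closest earlier result is that of Dziubi\'nski and Jahn~\cite{DJ}, who
characterised all equilibria with two players. They derive them from the solution of the discrete
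General Lotto game by Hart~\cite{Hart} and Dziubi\'nski~\cite{Dz}. That game is a two player zero-sum
game, so it does not tell us what a third player would do.

We extend the characterisation of~\cite{DJ} to any number of players, assuming that the third
valuation is separated from the second. For integer valuations the assumption is just $v_3<v_2$, as in
the continuous model. For real valuations a gap is needed, and we show that our two sufficient
conditions are close to necessary. The proof first shows that no equilibrium has a positive bid from
outside the top two, and then solves the remaining game. This game differs from the two player
auction, because a tie at zero is shared among all $n$ players. As a result, two conclusions
of~\cite{DJ} fail for every $n\ge3$: interchangeability of equilibria and generic uniqueness of
payoffs. Without separation we do not list the equilibria, but we bound their payoffs and, for large
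valuations, restrict who can compete.

Other studies of two player auctions with discrete bids, concerned mainly with tie-breaking and with
the parity of the prize, include~\cite{Li,Otsubo}. Cohen and Sela~\cite{CS} compare tie-breaking
policies, and Cohen, Levi and Sela~\cite{CLS} study many players with discrete bids and asymmetric
bid caps. Uniform distributions on odd and on even numbers, which occur in our equilibria, are the
building blocks used in~\cite{Hart,Dz,DJ}. Proposition~\ref{pr:dich} adapts the lowest-bid argument
of the continuous theory~\cite{HR,BKV,Siegel}. Our proofs do not rely on General Lotto games or
on~\cite{DJ}.

Section~\ref{sec:model} sets up the game. Section~\ref{sec:analysis} states the results and compares
them with the continuous case, and Section~\ref{sec:concl} lists what remains open. The longer proofs
are in the Appendix.

\section{The model}\label{sec:model}

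Players $1,\dots,n$, with $n\ge2$, value a prize at $v_1\ge\dots\ge v_n>0$. They simultaneously choose
bids in $\mathbb Z_{\ge0}$ and each pays her own bid. The prize goes to one of the highest bidders,
drawn uniformly at random. Players are risk neutral, and \emph{equilibrium} means Nash equilibrium in
mixed strategies. For $n=2$ this is the model of~\cite{DJ}.

We write $p_i(k)$ for the probability that $i$ chooses $k$, and $F_i(k)=\sum_{t\le k}p_i(t)$, with
$F_i(-1)=0$. The expected payoff of $i$ is $u_i$. We say that $i$ \emph{bids} $k$ if $p_i(k)>0$, and
that she is \emph{active} if $p_i(0)<1$. In equilibrium $u_i\ge0$ and $i$ never bids above $v_i$.
Throughout,
\[
\gamma=\frac n{n-1}.
\]

\section{The analysis}\label{sec:analysis}

Ties may be resolved by independent uniform draws from $[0,1]$. So the probability that $i$ wins with
the bid $k$ is
\begin{equation}\label{eq:W}
W_i(k)=\int_0^1\prod_{l\ne i}\bigl(F_l(k-1)+\tau p_l(k)\bigr)\,d\tau .
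\end{equation}
A profile is an equilibrium if and only if, for all $i$ and $k$,
\begin{equation}\label{eq:NE}
v_iW_i(k)\le k+u_i,\qquad\text{with equality if $i$ bids $k$.}
\end{equation}
Let $V_i(k)=v_i\prod_{l\ne i}F_l(k)$. In equilibrium,
\begin{equation}\label{eq:V}
v_iW_i(k)\le V_i(k)\le v_iW_i(k+1)\le k+1+u_i .
\end{equation}

\begin{proposition}\label{pr:dich}
Every equilibrium is of one of two types.
\begin{enumerate}[(A)]
\item All players bid $0$, and $0<u_i\le1/(n-1)$ for all $i$.
\item At most one player has a positive payoff, and such a player does not bid $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $L$ be the largest of the players' lowest bids, and let $S$ be the set of players whose lowest bid
is $L$. For $i\in S$, \eqref{eq:W} gives $v_iW_i(L)\le V_i(L)/|S|$. By~\eqref{eq:NE} and~\eqref{eq:V},
\begin{equation}\label{eq:low}
(|S|-1)(L+u_i)\le1 .
\end{equation}
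If $L=0$, then $S$ contains everybody and (A) holds. If $L\ge1$, the lowest bid of a player outside
$S$ never wins, so her payoff is $0$. If also $|S|\ge2$, then~\eqref{eq:low} gives payoff $0$ to the
members of $S$ as well. Hence (B) holds. \qed
\end{proof}

\begin{definition}
The valuations are \emph{separated} if $n=2$ or at least one of the following holds:
\begin{align}
&\lceil v_3\rceil<\lfloor v_2\rfloor,\tag{S1}\\
&v_1\ge v_2+2\quad\text{and}\quad v_3<v_2-v_2/v_1.\tag{S2}
\end{align}
\end{definition}

Condition (S1) holds whenever $v_3\le v_2-2$, and whenever $v_2>v_3$ are integers. Condition (S2)
allows a much smaller gap when player $1$ is strong.

Given an ordering $(a,b)$ of players $1$ and $2$, we describe their strategies by the sequences
\[
x=\bigl(v_b\,p_a(k)\bigr)_{k\ge0},\qquad y=\bigl(v_a\,p_b(k)\bigr)_{k\ge0},
\]
omitting trailing zeros. For $T\ge0$ and $\alpha\in(0,1)$, let $C^T(\alpha)$ consist of the entries
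with indices $0,\dots,T$ of
\[
(\gamma\alpha,\ 2-2\alpha,\ 2\alpha,\ 2-2\alpha,\ 2\alpha,\ \dots).
\]
Its sum $c^T(\alpha)$ equals $T+\gamma\alpha$ for even $T$, and $T+1-(2-\gamma)\alpha$ for odd $T$.

\begin{theorem}\label{th:main}
Let $n\ge2$ and let the valuations be separated. A profile is an equilibrium if and only if players
$3,\dots,n$ are inactive and, for some ordering $(a,b)$ of players $1$ and $2$, one of the following
holds.
\begin{enumerate}[(i)]
\item For some integer $T\ge0$ and $\alpha,\beta\in(0,1)$ with $v_a=c^T(\alpha)$ and $v_b=c^T(\beta)$,
\[
x=C^T(\beta),\qquad y=C^T(\alpha).
\]
The payoffs are $u_a=\alpha/(n-1)$ and $u_b=\beta/(n-1)$.

\item For some integer $m\ge0$ and $0\le d_0\le\dots\le d_{m+1}$ with $d_m+d_{m+1}\le2$,
\begin{align*}
x&=(\gamma d_0,\ 2-d_0-d_1,\ 2d_1,\ 2-d_1-d_2,\ \dots,\ 2d_m,\ 2-d_m-d_{m+1}),\\
y&=(v_a-2m,\ 0,2,\ 0,2,\ \dots,\ 0,2),
\end{align*}
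with last indices $2m+1$ and $2m$, respectively. Here $v_a\ge2m+\gamma$, with $d_0=0$ if this
inequality is strict, and $v_b=2m+2-d_{m+1}+d_0/(n-1)$.

The payoffs are $u_a=v_a-2m-1$ and $u_b=d_0/(n-1)$.

\item For some integer $m\ge1$ and $0\le d_1\le\dots\le d_{m+1}$ with $d_m+d_{m+1}\le2$,
\begin{align*}
x&=(0,2,\ 0,2,\ \dots,\ 0,2),\\
y&=(r,\ 2d_1,\ 2-d_1-d_2,\ \dots,\ 2d_m,\ 2-d_m-d_{m+1}),
\end{align*}
with last indices $2m-1$ and $2m$, respectively. Here $v_b=2m$ and
$r=v_a-2m-d_1+d_{m+1}\ge\gamma(1-d_1)$.

The payoffs are $u_a=v_a-2m-1+d_{m+1}$ and $u_b=0$.
\end{enumerate}
In each case a player $l\ge3$ obtains $v_l\,p_1(0)p_2(0)/n$.
\end{theorem}

In the first point both players use every bid from $0$ to $T$, with alternating weights. In the second,
the positive bids of player $b$ are uniform on even numbers. In the third, which requires $v_b$ to be
an even integer, player $a$ is uniform on odd numbers. For $n=2$ there is no restriction on the
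valuations, and we recover the characterisation of~\cite{DJ} in different coordinates.

The next theorem does not assume separation.

\begin{theorem}\label{th:all}
For any $n\ge2$ and any valuations, every equilibrium satisfies:
\begin{enumerate}[(i)]
\item $|u_1-(v_1-v_2)|\le1$, and $0\le u_i\le1$ for $i\ge2$;
\item if $v_2\ge n2^{n+1}$, then every player $j$ with $v_j\le v_2-2$ is inactive.
\end{enumerate}
\end{theorem}

The bound on $u_1$ is attained in both directions. Indeed, for separated valuations with $v_2=2m$ and
$v_1\ge2m+2$, Theorem~\ref{th:main}(iii) with $a=1$ allows every $d_{m+1}\in[0,2]$. The following
examples limit how far the hypotheses of the two theorems can be weakened.

\begin{proposition}\label{pr:ex}
\begin{enumerate}[(i)]
\item Let $n\ge3$, let $m\ge1$ be an integer, and let $v_1\ge2m+2$, $v_2=2mv_1/(v_1-1)$ and $v_3=2m$.
There is an equilibrium in which player $3$ is active and player $2$ is not.
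\item Let $n\ge40$, $2<v\le1.05^{\,n-2}$, $v_1=\dots=v_{n-1}=v$ and $v_n=0.95v$. There is an
equilibrium in which player $n$ is active and is the only player with a positive payoff.
\end{enumerate}
\end{proposition}

In the first example $v_3=v_2-v_2/v_1$, so the strict inequality in (S2) is sharp. Taking $v_1=2m+2$
gives $v_2=2m+1-1/(2m+1)$, which misses (S1) by an arbitrarily small amount. In the second example
$v_n\le v_2-2$ once $v\ge40$. So the threshold in Theorem~\ref{th:all}(ii) must grow exponentially
with $n$.

\subsection{Comparison with continuous all-pay auction}

With continuous bids, every equilibrium gives $v_1-v_2$ to player $1$ and $0$ to the others, and
players with valuation below $v_2$ are inactive~\cite{BKV}. By Theorem~\ref{th:all}(i), the prediction
for payoffs survives discretisation up to one unit, uniformly in $n$. The prediction for participation
is less robust, as Proposition~\ref{pr:ex}(ii) shows.

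\subsubsection{Comparative statics}
In the continuous auction, adding weak players has no effect on the top two. In the discrete auction it
can change the number of equilibria, however small the added valuations are.

\begin{corollary}\label{cor}
Let $n\ge3$ and let the valuations be separated. Suppose that neither $v_1$ nor $v_2$ is congruent to
$0$ or $\gamma$ modulo $2$, and let $m=\lfloor v_2/2\rfloor$.
\begin{enumerate}[(i)]
\item If $v_1<2m+\gamma$, the equilibrium is unique and $u_i=(v_i-2m)/n$ for $i=1,2$.
\item If $2m+\gamma<v_2\le v_1<2m+2$, the set of equilibria has exactly three connected components.
On them $(u_1,u_2)$ equals, respectively,
\[
(v_1-2m-1,\,0),\quad(0,\,v_2-2m-1),\quad
\Bigl(\frac{2m+2-v_1}{n-2},\,\frac{2m+2-v_2}{n-2}\Bigr).
\]
\item In all other cases every equilibrium has $(u_1,u_2)=(v_1-2m-1,\,0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Point (iii) of Theorem~\ref{th:main} does not occur. Point (i) occurs exactly when $v_1$ and $v_2$ both
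lie in $(2m,2m+\gamma)$ or both lie in $(2m+\gamma,2m+2)$, and it then gives one equilibrium. Point
(ii), with parameter $m'$, has $d_0=0$. It occurs exactly when $v_a>2m'+\gamma$ and $2m'<v_b<2m'+2$,
which forces $m'=m$. For each ordering $(a,b)$ it gives a compact convex set. The three sets in the
second case are disjoint because their payoffs differ. \qed
\end{proof}

In the second case the equilibria are not interchangeable. Player $1$ does not bid $0$ in the first
component and player $2$ does not bid $0$ in the second, but in every equilibrium one of them does. In
the second component only player $2$ has a positive payoff. In the third, the payoff of each of the top
two players decreases in her own valuation.

\section{Conclusions}\label{sec:concl}

We have listed all equilibria of the discrete all-pay auction with any number of players and separated
valuations, and bounded the payoffs for all valuations. An exact description for valuations that are
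not separated, including the case $v_2=v_3$, remains open. We also do not know whether $v_3\le v_2-1$
is enough for Theorem~\ref{th:main} when the valuations are arbitrary real numbers.

\appendix
\section{Appendix: Proofs}

We begin with three lemmas that hold in every equilibrium, for arbitrary valuations. We then treat
profiles with and without an active player $j\ge3$, and finally deduce the theorems.

The function $(v-1)/v^2$ is strictly decreasing for $v\ge2$. Hence, for $v\ge1$ and $z\ge2$,
\begin{equation}\label{eq:z}
\Bigl(1-\frac1v\Bigr)\min\Bigl(1,\frac zv\Bigr)\le1-\frac1z,
\qquad\text{with equality only if }v=z.
\end{equation}

\begin{lemma}\label{lem:top}
Let $k\ge1$ be the highest bid of player $j$.
\begin{enumerate}[(i)]
\item For every $l\ne j$, $\displaystyle F_l(k)\ge\frac{v_l}{v_j}\cdot\frac{k+u_j}{k+1+u_l}$.
\item Suppose that $n\ge3$, $j\ne1$ and $u_1\ge1$, and let $z=k+1+u_1$. For every $l\notin\{1,j\}$,
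$\displaystyle F_l(k)\ge\frac{v_l}{v_j}\Bigl(1-\frac1z\Bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F_j(k)=1$, we have $W_j(k)\le\prod_iF_i(k)\le F_l(k)W_l(k+1)$. Together with~\eqref{eq:NE} this
gives (i).

In (ii) the equilibrium is of type (B), so $u_i=0$ for all $i\ne1$. Let $p=p_j(k)$. We claim that
$p\le2/z$. Let $R(t)=\prod_{i\ne1,j}F_i(t)$, so that $v_1R(k)\le z$ by~\eqref{eq:V}. As $W_j(k)>0$,
player $1$ has a bid not exceeding $k$. Let $t$ be the highest such bid.

If $t=k$, then $z-1=v_1W_1(k)\le(1-p/2)v_1R(k)\le(1-p/2)z$, which proves the claim. If $t<k$, then
$F_1(t)=F_1(k)$, so
\[
\frac{R(t)}{R(k)}=\frac{V_j(t)}{V_j(k)}\le\frac{t+1}k .
\]
Thus $t+u_1\le V_1(t)\le(1-p)v_1R(t)\le(1-p)z(t+1)/k$. Using $u_1\ge1$ and $t+1\le k$,
\[
1-p\ge\frac kz\Bigl(1+\frac{u_1-1}{t+1}\Bigr)\ge\frac{k-1+u_1}z=1-\frac2z ,
\]
and the claim follows again.

Now let $I$ be the integral~\eqref{eq:W} with the product taken over the players other than $j$ and
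$l$. Then $W_j(k)\le F_l(k)I$. Chebyshev's inequality states that $\int_0^1gh\ge\int_0^1g\int_0^1h$ for
nondecreasing $g$ and $h$. It gives $W_l(k)\ge(1-p/2)I$. Hence
\[
\frac k{v_l}\ge W_l(k)\ge\Bigl(1-\frac1z\Bigr)\frac{k}{v_jF_l(k)},
\]
which is (ii). \qed
\end{proof}

\begin{lemma}\label{lem:pay}
We have $|u_1-(v_1-v_2)|\le1$, and $u_i\le1$ for $i\ge2$. If $n\ge3$ and $u_i\ge1$, then $v_i=v_1$.
\end{lemma}

\begin{proof}
Player $1$ surely wins with the bid $\lfloor v_2\rfloor+1$, so $u_1\ge v_1-v_2-1$. The other claims are
clear for type (A). For type (B), suppose that $u_i>0$. Let $k\ge1$ be the highest bid of $i$, and let
$l$ have the highest valuation among the other players. Then $u_l=0$. Lemma~\ref{lem:top}(i) and
$k+u_i\le v_i$ give
\[
k+u_i\le v_i\min\bigl(1,(k+1)/v_l\bigr).
\]
If $v_i<v_l$, this gives $u_i<1$. Otherwise $v_i=v_1$ and $v_l=v_2$, and the right side is at most
$v_1-v_2+k+1$. So $u_i\le v_1-v_2+1$, where $v_1=v_2$ if $i\ge2$. \qed
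\end{proof}

\begin{lemma}\label{lem:desc}
There is no triple $(k,j,b)$ such that $k\ge1$, player $j$ bids $k$, $u_j=u_b=0$, $V_j(k)=k$ and
$V_b(k)=k+1$.
\end{lemma}

\begin{proof}
Take such a triple with $k$ minimal. Since $v_jW_j(k)=V_j(k)>0$, no other player bids $k$. If $k=1$,
all the other players therefore bid $0$. Then $j$ obtains a positive payoff from the bid $0$, contrary
to $u_j=0$. So $k\ge2$.

Let $q=p_j(k)/F_j(k)$. For $i\ne j$ we have $v_iW_i(k)=(1-q/2)V_i(k)$ and $V_i(k-1)=(1-q)V_i(k)$.
Condition~\eqref{eq:NE} for player $b$ gives $q\ge2/(k+1)$. Some $i\ne j$ bids $k-1$, since otherwise
$W_j(k-1)=W_j(k)$. For this player,
\[
k-1+u_i\le V_i(k-1)\le\frac{k-1}{k+1}\,(k+1+u_i).
\]
So $u_i=0$ and $V_i(k-1)=k-1$. Also $V_j(k-1)=V_j(k)=k$. The triple $(k-1,i,j)$ contradicts
minimality. \qed
\end{proof}

\subsection*{The case of an active player $j\ge3$}

For $n\ge3$, separation implies
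\begin{equation}\label{eq:sep}
v_3/v_2\le1-1/v_1,\qquad\text{with equality only if }v_1=v_2 .
\end{equation}

\begin{proposition}\label{pr:excl}
If $n\ge3$ and the valuations are separated, then players $3,\dots,n$ are inactive in every
equilibrium.
\end{proposition}

\begin{proof}
Suppose not. Let $k\ge1$ be the highest bid made by any of players $3,\dots,n$, and let $j\ge3$ bid it.
If $v_1=v_2$, name the top two players so that $u_1\ge u_2$. Put $f_1=F_1(k)$, $f_2=F_2(k)$ and
$z=k+1+u_1$. By~\eqref{eq:NE} and~\eqref{eq:V},
\begin{equation}\label{eq:f}
k\le v_jf_1f_2,\qquad v_1f_2\le k+1+u_1,\qquad v_2f_1\le k+1+u_2 .
\end{equation}
By~\eqref{eq:z} and~\eqref{eq:sep},
\begin{equation}\label{eq:K}
\frac{v_jf_2}{v_2}\le1-\frac1z,\qquad\text{with equality only if }v_1=v_2=z .
\end{equation}
Under (S2) this inequality is strict, and $u_1\ge1$ by Lemma~\ref{lem:pay}. This contradicts
Lemma~\ref{lem:top}(ii) with $l=2$. So assume (S1) and let $M=\lfloor v_2\rfloor$. Then
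$k\le v_j\le M-1$.

\smallskip\noindent\emph{Step 1: $M\ge k+2$.}
Otherwise $v_j=k=M-1$. Then $j$ wins surely with the bid $k$, and $u_j=0$. So nobody bids above $k$,
and $V_i(k)=v_i$ for all $i$. The equilibrium is of type (B), so some $b\in\{1,2\}$ has $u_b=0$.
By~\eqref{eq:V}, $k+1\le v_b=V_b(k)\le k+1$. This contradicts Lemma~\ref{lem:desc}.

\smallskip\noindent\emph{Step 2: if $u_1+u_2\le1$, then $v_1\ge k+3$.}
Suppose that $v_1<k+3$. Then $M=k+2$, $v_j\le k+1$, and nobody bids above $k+2$. For either ordering
$(a,b)$ of the top two players and $t>k$, we have $W_a(t)=(F_b(t-1)+F_b(t))/2$.

If some $a\in\{1,2\}$ bids $k+2$, comparison with the bid $k+1$ gives $v_a(1-f_b)\ge2$. Then
$f_b<(k+1)/(k+3)$, and
\[
v_jf_1f_2<\frac{(k+1)^2}{k+3}\le k .
\]
Otherwise $(1+f_b)/2=W_a(k+1)\le(k+1+u_a)/(k+2)$ for both orderings, and
\[
v_jf_1f_2\le(k+1)\frac{(k+2u_1)(k+2u_2)}{(k+2)^2}\le\frac{(k+1)^3}{(k+2)^2}<k .
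\]
Both conclusions contradict~\eqref{eq:f}.

\smallskip\noindent\emph{Step 3: \eqref{eq:K} is strict, $u_1,u_2<1$, and $u_1+u_2\le1$.}
If $v_1=v_2$, then Lemma~\ref{lem:pay} and Proposition~\ref{pr:dich} give $u_1+u_2\le1$. Step~2 then
gives $v_1\ge k+3>z$. So~\eqref{eq:K} is always strict, and Lemma~\ref{lem:top}(ii) forces $u_1<1$. By
Lemma~\ref{lem:pay} and our naming of the players, $u_2<1$ as well. Proposition~\ref{pr:dich} now gives
$u_1+u_2\le1$.

\smallskip\noindent\emph{Step 4: $k\ge2$ is impossible.}
By Steps 2 and 3, $v_1\ge k+3$. So~\eqref{eq:sep} and~\eqref{eq:f} give
\[
k\le\frac{v_j}{v_1v_2}\Bigl(k+\frac32\Bigr)^2
\le\frac{v_1-1}{v_1^2}\Bigl(k+\frac32\Bigr)^2
\le\frac{k+2}{(k+3)^2}\Bigl(k+\frac32\Bigr)^2 .
\]
But $k(k+3)^2-(k+2)(k+\frac32)^2=k^2+\frac34k-\frac92$, which is positive for $k\ge2$.

\smallskip\noindent\emph{Step 5: $k=1$ is impossible.}
Suppose first that player $1$ or player $2$ does not bid $0$. Then $W_j(1)\le f_1f_2/2$, so
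$v_jf_1f_2\ge2$. Since $v_2f_1<3$ and $z<3$, we get $v_jf_2/v_2>2/3>1-1/z$, contrary to~\eqref{eq:K}.

So both bid $0$. By Proposition~\ref{pr:dich}, $u_1,u_2\le\gamma-1$, and hence $z\le\gamma+1$ and
$v_2f_1\le\gamma+1$. Raising the bid of $j$ from $0$ to $1$ matters only if all other bids are at most
$1$, which has probability $f_1f_2$. Her chance of winning then rises by $1-1/n$ if all other bids are
$0$, and by at most $1/2$ otherwise. So
\[
1\le v_j\bigl(W_j(1)-W_j(0)\bigr)\le v_jf_1f_2/\gamma .
\]
Thus $v_jf_2/v_2\ge\gamma/(\gamma+1)\ge1-1/z$, contrary to Step~3. \qed
\end{proof}

\subsection*{The case of inactive players $3,\dots,n$}

\begin{proposition}\label{pr:two}
Let $n\ge2$ and let players $3,\dots,n$ be inactive. Players $1$ and $2$ both play best replies if and
only if, for some ordering $(a,b)$, one of points (i)--(iii) of Theorem~\ref{th:main} holds. Their
payoffs are then as stated there.
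\end{proposition}

Let $\xi$ and $\eta$ be obtained from $x$ and $y$ by multiplying the entry with index $0$ by
$2/\gamma$. Let $A(k)$ and $B(k)$ be the payoffs of $a$ and $b$ from the bid $k$. Then $A(0)=y_0/n$ and
$A(k)=\sum_{t<k}y_t+y_k/2-k$ for $k\ge1$, and similarly for $B$. So, for all $k\ge0$,
\begin{equation}\label{eq:inc}
\begin{aligned}
A(k+1)-A(k)&=(\eta_k+\eta_{k+1})/2-1,\\
B(k+1)-B(k)&=(\xi_k+\xi_{k+1})/2-1 .
\end{aligned}
\end{equation}
Call a sequence $(s,0,2,\dots,0,2)$ with $s\ge2$ an \emph{even comb}; the one-term sequence $(s)$ is
allowed. Call a sequence $(0,2,\dots,0,2)$ an \emph{odd comb}.

\begin{lemma}\label{lem:comb}
If players $1$ and $2$ both play best replies, then point (i) of Theorem~\ref{th:main} holds or one of
$\xi,\eta$ is a comb.
\end{lemma}

\begin{proof}
Let $T$ be the highest bid. We use three facts, which also hold with $\xi$ and $\eta$ exchanged.

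\smallskip\noindent
(P1) \emph{If $\xi_k>0$, then $\eta_k+\eta_{k+1}\le2$ and, for $k\ge1$, $\eta_{k-1}+\eta_k\ge2$.}
This follows from~\eqref{eq:inc}.

\smallskip\noindent
(P2) \emph{If $\eta_k=\eta_{k+1}=0$, then $T\le k$.}
By (P1), $\xi_{k+1}=0$. If $T>k$, let $h\ge k+2$ be the lowest bid above $k$ made by either player. As
nobody bids $h-1$, (P1) shows that both players bid $h$, and so $\eta_h\le2$. But
$\eta_{h-2}=\eta_{h-1}=0$, so $A(h)-A(h-2)=\eta_h/2-2<0$, a contradiction.

\smallskip\noindent
(P3) \emph{If $\xi_h>0$ and $\eta_h=2$, then $(\eta_h,\eta_{h+1},\dots)=(2,0,2,\dots,0,2)$.}
By (P1), $\eta_{h+1}=0$. If $\eta_{h+2}=0$, we are done by (P2). Otherwise (P1) gives
$\xi_h+\xi_{h+1}\le2\le\xi_{h+1}+\xi_{h+2}$. So $\xi_{h+2}>0$, and $\eta_{h+2}=2$ by (P1). Now repeat
the argument at $h+2$.

\smallskip
Suppose that both players bid all of $0,\dots,T$. Then $A$ and $B$ are constant on this range, so
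$\xi_k+\xi_{k+1}=\eta_k+\eta_{k+1}=2$ for $k<T$. Also $\xi_0,\eta_0\le2$. This gives point (i), unless
$T=0$ and one of the sequences is the even comb $(2)$. Otherwise let $k\le T$ be the first index with
$\xi_k\eta_k=0$.

\emph{Suppose that $k\ge1$}, say $\eta_k=0$. We claim that $\eta_{k-1}=2$. By (P1), $\eta_{k-1}\le2$,
with equality if $\xi_k>0$. If $\xi_k=0$, then $T>k$, so $\xi_{k+1}>0$ by (P2). Then $\eta_{k+1}\le2$,
and $A(k+1)=A(k-1)$ gives $\eta_{k-1}+\eta_{k+1}=4$. This proves the claim. If $k\ge2$, then (P1) at
$k-2$ gives $\eta_{k-2}=0$, contrary to the choice of $k$. So $k=1$, and $\eta$ is an even comb by (P3)
with $h=0$.

\emph{Suppose that $k=0$}, say $\xi_0=0$. Then $T\ge1$. The \emph{main} entry at an index $t$ is $\xi_t$
for odd $t$ and $\eta_t$ for even $t$. The other entry at $t$ is \emph{minor}. Let $h\ge1$ be the first
index with a positive minor entry, and let $h=T+1$ if there is none.

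By (P2), the main entries at $1,\dots,\min(h,T)$ are positive. If $h\ge2$, then $\xi_1>0=\eta_1$, so
$\eta_0\ge2$ by (P1). For $1\le t\le h-2$, the main entries at $t-1$ and $t+1$ are positive and the
minor ones vanish. So the main entry at $t$ equals $2$, by (P1). If $h\le T$, then (P1) applied to the
minor entry at $h$ shows that the main entry at $h$ equals $2$, and (P3) applies from $h$ on. In all
cases, $\xi$ is an odd comb if $h$ is odd, and $\eta$ is an even comb if $h$ is even. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pr:two}]
In point (i), \eqref{eq:inc} shows that $A$ and $B$ are constant on $\{0,\dots,T\}$ and decrease
afterwards. So both players play best replies, with payoffs $y_0/n$ and $x_0/n$. By
Lemma~\ref{lem:comb}, it remains to find all pairs of best replies in which one sequence is a comb. We
choose the ordering so that $\eta$ is an even comb or $\xi$ is an odd comb.

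Let $\eta$ be an even comb with last index $2m$. The condition $\eta_0\ge2$ means $v_a-2m\ge\gamma$.
By~\eqref{eq:inc}, $A$ is constant on $\{1,\dots,2m+1\}$, decreases afterwards, and satisfies
$A(1)-A(0)=\eta_0/2-1$. So $a$ plays a best reply exactly when $\xi$ vanishes above $2m+1$, with
$\xi_0=0$ if $\eta_0>2$.

Put $d_i=\xi_{2i}/2$ for $0\le i\le m$, and $d_{m+1}=2-d_m-\xi_{2m+1}$. For $i<m$, the equality
$B(2i)=B(2i+2)$ is equivalent to $\xi_{2i+1}=2-d_i-d_{i+1}$. Given these equalities,
\[
B(2i+1)-B(2i)=(d_i-d_{i+1})/2\qquad(0\le i\le m).
\]
So $b$ can play a best reply only if $d_0\le\dots\le d_{m+1}$. These conditions also suffice, since they
give $\xi_{2m+1}\le2$, so that $B$ does not increase after $2m+1$. Nonnegativity of $\xi$ amounts to
$d_0\ge0$ and $d_m+d_{m+1}\le2$. The sum of $x$ is $2m+2-d_{m+1}+d_0/(n-1)$, and it must equal $v_b$.
This is point (ii), with $u_a=A(1)$ and $u_b=B(0)$.

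Let $\xi$ be an odd comb with last index $2m-1$, so that $v_b=2m$. Then $B$ vanishes on
$\{0,\dots,2m\}$ and is negative afterwards. So $b$ plays a best reply exactly when $\eta$ vanishes
above $2m$. Put $d_i=\eta_{2i-1}/2$ for $1\le i\le m$, and $d_{m+1}=2-d_m-\eta_{2m}$. The previous
computation, shifted by one index, shows that $1,3,\dots,2m-1$ all maximise $A$ among positive bids
exactly when $\eta_{2i}=2-d_i-d_{i+1}$ and $d_i\le d_{i+1}$ for $1\le i\le m$. The remaining condition,
$A(0)\le A(1)$, reads $y_0\ge\gamma(1-d_1)$. The sum of $y$ is $y_0+2m+d_1-d_{m+1}$, and it must equal
$v_a$. This is point (iii), with $u_a=A(1)=y_0+d_1-1$ and $u_b=0$. \qed
\end{proof}

\subsection*{Proofs of Theorems~\ref{th:main} and~\ref{th:all}}

\begin{proof}[of Theorem~\ref{th:main}]
Necessity follows from Propositions~\ref{pr:excl} and~\ref{pr:two}. For sufficiency, take a listed
profile. Players $1$ and $2$ play best replies by Proposition~\ref{pr:two}. A player $l\ge3$ obtains
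$v_lp_1(0)p_2(0)/n\ge0$, so it is enough to show that $v_lW_l(k)\le k$ for all $k\ge1$.

By~\eqref{eq:W}, $W_l(k)\le F_s(k)W_s(k)$ for $s=1,2$. If $u_s=0$ for some $s\in\{1,2\}$, then
$v_lW_l(k)\le v_sW_s(k)\le k$. Otherwise we are in point (i), or in point (ii) with $0<d_0\le1$ and
$v_a=2m+\gamma$. In both cases $u_1,u_2\le1/(n-1)\le1/2$. With $z=k+3/2$ we then have
$F_2(k)\le\min(1,z/v_1)$. By~\eqref{eq:z} and~\eqref{eq:sep},
\[
v_lW_l(k)\le\frac{v_l}{v_2}F_2(k)\Bigl(k+\frac12\Bigr)\le\frac{(k+1/2)^2}{k+3/2}\le k .
\]
So the profile is an equilibrium. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:all}]
Point (i) follows from Lemma~\ref{lem:pay}. For point (ii), suppose that some player with valuation at
most $v_2-2$ is active. Then $n\ge3$ and $v_2\ge3$. Let $k\ge1$ be the highest bid made by such a
player, and let $j$ be such a player who bids $k$. Every $l$ with $F_l(k)<1$ has $v_l>v_j$. So the
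bounds of Lemma~\ref{lem:top} remain true when the factor $v_l/v_j$ and the term $u_j$ are dropped. We
show that, for some $z\ge2$,
\begin{equation}\label{eq:exp}
v_2\Bigl(1-\frac1z\Bigr)^{n-1}\le z+\frac12\le\frac34v_2 .
\end{equation}

Suppose that some payoff is at least $1$. By Lemma~\ref{lem:pay} we may assume that it is $u_1$. Let
$z=k+1+u_1$. Lemma~\ref{lem:top}(ii) with $l=2$ gives $1-1/z\le v_j/v_2\le1-2/v_2$, so $z\le v_2/2$.
Applied to all $l\notin\{1,j\}$, it gives $z\ge V_1(k)\ge v_2(1-1/z)^{n-2}$. So~\eqref{eq:exp} holds.

Suppose that all payoffs are below $1$, and let $z=k+1$. By Proposition~\ref{pr:dich}, some
$b\in\{1,2\}$ has $u_b\le1/2$, and $\sum_{l\ne b,j}u_l\le1$. Lemma~\ref{lem:top}(i) with $l=b$ gives
$k/(k+3/2)\le1-2/v_2$, which is the right inequality of~\eqref{eq:exp}. For $l\ne b,j$, the same lemma
and Bernoulli's inequality give
\[
F_l(k)\ge\frac k{k+1+u_l}\ge\Bigl(1-\frac1z\Bigr)^{1+u_l}.
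\]
Hence $z+1/2\ge V_b(k)\ge v_2(1-1/z)^{n-1}$, and~\eqref{eq:exp} holds again.

By~\eqref{eq:exp}, $1-(n-1)/z\le(1-1/z)^{n-1}\le3/4$, so $z\le4(n-1)$. Since $z\ge2$, the left
inequality of~\eqref{eq:exp} gives $v_2\le2^{n-1}(z+1/2)<n2^{n+1}$. \qed
\end{proof}

\subsection*{Proof of Proposition~\ref{pr:ex}}

\begin{proof}
\textbf{Point (i).} Let player $1$ be uniform on $\{1,3,\dots,2m-1\}$. Let player $3$ bid each of
$2,4,\dots,2m$ with probability $2/v_1$, and $0$ otherwise. Let the others be inactive.

Player $3$ obtains $0$ from every bid up to $2m$, and less from higher bids. Player $1$ obtains
$v_1-2m-1$ from the bids $1,\dots,2m+1$, less from higher bids, and $(v_1-2m)/n\le v_1-2m-1$ from the
bid $0$.

Consider any other player $l$. Since $v_l\le v_2<2m+1$, only the bids $1\le k\le2m$ need checking.
Exactly one of players $1$ and $3$ bids such a $k$, so~\eqref{eq:W} gives
\[
W_l(k)=\frac k{2m}\cdot\frac{F_3(k-1)+F_3(k)}2\le\frac k{2m}\Bigl(1-\frac1{v_1}\Bigr)=\frac k{v_2}.
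\]
So $l$ has no profitable deviation.

\smallskip\noindent\textbf{Point (ii).} Fix the bid of player $n$ at $1$. The other players then face a
symmetric game, which is finite once the dominated bids above $v$ are removed. Every finite symmetric
game has a symmetric equilibrium~\cite{Nash}. Let $F$ and $p$ describe its strategy. It remains to
check the incentives of player $n$.

If the lowest bid under $F$ were $L\ge1$, the argument for~\eqref{eq:low} would give $(n-2)L\le1$. So
$F(0)>0$, and players $1,\dots,n-1$ have payoff $0$. Let $\varphi(k)=vF(k)^{n-2}$. The deviation to
$k+1$ gives $\varphi(k)\le k+1$ for $k\ge1$. If $p(1)>0$, the bid $1$ would give
\[
v\int_0^1\tau\bigl(F(0)+\tau p(1)\bigr)^{n-2}d\tau-1<\varphi(1)/2-1\le0 .
\]
So $p(1)=0$. Let $\mu=\varphi(0)=\varphi(1)$. Since $\mu\le2<v$, there is a lowest positive bid
$h\ge2$. The function $\tau\mapsto(F(0)+\tau p(h))^{(n-2)/2}$ is convex, so
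\begin{align*}
h=v\int_0^1\bigl(F(0)+\tau p(h)\bigr)^{n-2}d\tau
&\le\int_0^1\bigl((1-\tau)\sqrt\mu+\tau\sqrt{h+1}\,\bigr)^2d\tau\\
&=\frac{\mu+\sqrt{\mu(h+1)}+h+1}3 .
\end{align*}
Thus $\mu+\sqrt{\mu(h+1)}\ge2h-1$. For $\mu\le8/7$ this fails at $h=2$, since $\sqrt{24/7}<13/7$. It
then fails for all larger $h$ too, because the right side grows faster. Hence $\mu>8/7$, and
$F(0)=(\mu/v)^{1/(n-2)}\ge1/1.05$. Therefore
\[
Q:=v_nF(0)^{n-1}=0.95\,\mu F(0)>\frac{0.95\cdot8}{1.05\cdot7}>\frac{40}{39}\ge\gamma .
\]
Player $n$ obtains $Q-1$ from the bid $1$ and $Q/n$ from the bid $0$, and $Q-1>Q/n>0$. For $k\ge2$ we
have $W_n(k)\le W_1(k)\le k/v$, so these bids give her a negative payoff. The profile is therefore an
equilibrium in which only player $n$ has a positive payoff. \qed
\end{proof}

\end{document}
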